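# Convolution Staircase Mechanisms and the Exact Cost of Divisible Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

When no server is trusted, the noise in a differentially private sum is assembled from independent shares, which calls for an infinitely divisible distribution. We find the exact cost of this requirement relative to the generalized staircase mechanism of Kulesza et al. [2025], whose error is the same for every norm. For any norm $\|\cdot\|_K$ on $\mathbb R^d$, as $\varepsilon\to\infty$ the best symmetric infinitely divisible noise has $\kappa(K)^{d/(d+1)}$ times the staircase error, where $\kappa(K)$ compares a Gaussian with the uniform distribution on $K$. This factor always exceeds one. It equals $2/\sqrt\pi$ for $d=1$, and in high dimension it is asymptotic to $2e/\pi$, $\sqrt e$ and $2\sqrt{(\ln d)/\pi}$ for the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms. It is attained by a Gaussian plus a geometric number of uniform points from a dilate of $K$. The lower bound rests on a new extremal property of Gaussians: a symmetric infinitely divisible law with finite mean and bounded density dominates, in convex order, a Gaussian with the same maximal density. For the Euclidean norm in high dimension, we also find the cost at every privacy level.

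## 1 INTRODUCTION

Private sums are often computed without a trusted curator, for example by multiparty computation [Dwork et al., 2006], secure aggregation [Goryczka and Xiong, 2017] or shuffling [Balle et al., 2020]. Typically each party perturbs its own contribution and only the total is revealed. If the total noise is to have the same law for any number of identically behaving parties, that law must be infinitely divisible. Laplace noise qualifies, but it is far from optimal when $\varepsilon$ is large.

With a trusted curator, the best additive noise is known. Geng and Viswanath [2014] found it for scalar queries, and Geng et al. [2015] for the $\ell_1$ norm in the plane. Kulesza et al. [2025] settled the case where sensitivity and error are measured in one arbitrary norm. Their generalized staircase mechanism improves exponentially on the $K$-norm mechanism of Hardt and Talwar [2010] as $\varepsilon\to\infty$, and its error does not depend on the norm.

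A second line of work seeks this exponential gain with divisible noise. Pagh and Stausholm [2022] obtained exponentially small error for scalar queries. Harrison and Manurangsi [2025], the closest predecessor of this paper, reached the staircase's mean squared error $O(e^{-2\varepsilon/3})$ up to a constant factor. For integer queries of fixed sensitivity they showed more: the ratio to the discrete staircase tends to one.

Here we ask exactly how much it costs to split the staircase into shares, and whether the answer is still blind to the norm. We determine the optimal symmetric divisible error in the low-privacy regime, with its leading constant, for every norm and dimension. In contrast with the integer case, the ratio to the staircase never tends to one. It depends on the norm and is smallest exactly for ellipsoids. The main tool is an inequality for Gaussian sums over lattices due to Regev and Stephens-Davidowitz [2017], which Price [2016] carried over to random walks on finite abelian groups. We use it to exchange the jumps of a divisible law for Gaussian noise without raising either its maximal density or any convex loss.

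## 2 PRELIMINARIES

The sensitivity space $K\subset\mathbb R^d$ is compact, convex and symmetric, with volume $|K|>0$ and norm $\|\cdot\|_K$. Throughout, $U$ is uniform on $K$, so $\mathbb E\|U\|_K=d/(d+1)$, and $\xi$ is a standard Gaussian vector. All Gaussians are centered. We write $\operatorname{peak}(Z)$ for the essential supremum of the density of $Z$, and call $\mathbb E\|Z\|_K$ the *error* of $Z$.

**Definition 1.** *Noise $Z$ is $(K,\varepsilon)$-private if $\Pr[Z\in S]\le e^\varepsilon\Pr[Z\in S+x]$ for all measurable $S$ and all $x\in K$.*

By Kulesza et al. [2025, Lemmas 3 and 4], such noise has a density $p$ with
$$p(z)\le e^\varepsilon p(z+x)\qquad\text{for all } z\in\mathbb R^d,\ x\in K. \tag{1}$$
Integrating over $x$ shows that $p\le e^\varepsilon/|K|$.

**Definition 2** (Staircase noise)**.** *For $\gamma>0$, let $Y_\gamma$ be independent of $U$ and equal $\gamma+j$ with probability proportional to $(\gamma+j)^de^{-\varepsilon j}$, for $j=0,1,\dots$. Staircase noise is $Y_\gamma U$. Its density is proportional to*
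$$\sum_{j\ge0}e^{-\varepsilon j}\,\mathbf 1_{\gamma K+jK}. \tag{2}$$

This density satisfies (1) for every $\gamma>0$. Kulesza et al. [2025, Theorem 2 and Corollary 1] show that some $\gamma\in(0,1]$ minimizes the error over all $(K,\varepsilon)$-private noise. The minimum is $h^*(d,\varepsilon)=\frac d{d+1}\min_\gamma\mathbb EY_\gamma$, whatever $K$ is.

### 2.1 Optimal Divisible Noise

**Definition 3.** *A random vector $Z$ is $m$-divisible if it is symmetric ($-Z$ has the same law) and is distributed as a sum of $m$ i.i.d. vectors. It is divisible if this holds for every $m$. Let $h_{\rm div}(K,\varepsilon)$ be the infimum of the error over divisible $(K,\varepsilon)$-private noise. The cost of divisibility is*
$$\rho(K,\varepsilon)=h_{\rm div}(K,\varepsilon)/h^*(d,\varepsilon).$$

Symmetry is part of the definition, and our exact constants use it. Dropping it can reduce the error by at most a factor of two, because the difference of two independent copies of a private, infinitely divisible vector is private and divisible.

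We use the following standard facts [Sato, 1999]. A divisible $Z$ is the value at time one of a symmetric Lévy process. Its characteristic function is
$$\hat p(y)=\exp\Big(-\tfrac12y^\top\Sigma y-\int(1-\cos\langle y,x\rangle)\,\nu(dx)\Big), \tag{3}$$
where the symmetric measure $\nu$ is the intensity of the jumps. The mean is finite exactly when $\int_{\|x\|_2>1}\|x\|_2\,\nu(dx)<\infty$. A bounded density with nonnegative Fourier transform has an integrable Fourier transform. So a divisible law with finite peak has a continuous density $p$, and its peak is $p(0)$.

## 3 THEORETICAL RESULTS

### 3.1 Optimal Divisible Noise Mechanisms

For large $\varepsilon$, private noise faces a tradeoff. A tall peak $M$ at the origin forces density at least $e^{-\varepsilon}M$ on all of $K$, while a low peak spreads out the bulk of the noise. The staircase does best because the uniform distribution on a dilate of $K$ has the least error for its peak. Our first result identifies the distributions that play this role among divisible laws.

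**Theorem 1** (Optimality of Gaussian peaks)**.** *Let $Z$ be divisible, with finite mean and finite peak. There is a Gaussian $G$ with $\operatorname{peak}(G)=\operatorname{peak}(Z)$ such that*
$$\mathbb Ef(G)\le\mathbb Ef(Z)\qquad\text{for every convex } f:\mathbb R^d\to\mathbb R.$$

For quadratic $f$ this follows from the known fact that (3) is at least the characteristic function of the Gaussian with the same covariance; see Klebanov et al. [2019, Theorem 1.5]. That Gaussian does not work for norms. For instance, a Laplace variable has a smaller mean absolute value than a Gaussian of equal variance.

**Definition 4.** *Let $G_K$ have the least error among Gaussians with peak $1/|K|$, and put*
$$\kappa(K)=\frac{\mathbb E\|G_K\|_K}{\mathbb E\|U\|_K}.$$

The minimum exists because the error tends to infinity with the largest variance. Since $U$ is the unique minimizer among all laws with peak at most $1/|K|$, we have $\kappa(K)>1$.

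To build a mechanism, we replace the top step $\gamma K$ in (2) by a Gaussian, and the Minkowski sums by convolutions.

**Definition 5** (Convolution staircase)**.** *Let $G$ be a Gaussian with density $g$, let $V,V_1,V_2,\dots$ be i.i.d. and symmetric, and let $\Pr[J=j]=(1-\lambda)\lambda^j$ for $j\ge0$, where $0<\lambda<1$. With all of these independent, the convolution staircase is*
$$Z=G+V_1+\dots+V_J.$$

The scalar mechanisms of Pagh and Stausholm [2022] and Harrison and Manurangsi [2025] also combine small smoothing noise with rare large jumps. The geometric count here gives a simple privacy test.

**Lemma 1.** *A convolution staircase is $(K,\varepsilon)$-private if*
$$g(z-x)\le\lambda e^\varepsilon\,\mathbb Eg(z-V)\qquad\text{for all } z\in\mathbb R^d,\ x\in K. \tag{4}$$
*For $V=(1+\eta)U$ with $\eta>0$, condition (4) holds whenever*
$$(1+\eta)^d\,|K|\,g(0)\le\lambda e^\varepsilon\Pr[G\in\eta K]. \tag{5}$$

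The main theorem has error terms that are uniform in both the norm and the dimension.

**Theorem 2** (Optimality of convolution staircases)**.** *Let $u=\big(d\,\kappa(K)^d e^{-\varepsilon}\big)^{1/(d+1)}$. If $u\le1/25$, then*
$$(1-6\sqrt u)\,u\ \le\ h_{\rm div}(K,\varepsilon)\ \le\ (1+5\sqrt u)\,u.$$
*The upper bound is achieved by the convolution staircase with*
$$G=\frac{(1+5\sqrt u)\,u}{\kappa(K)}\,G_K,\qquad V=(1+\sqrt u)\,U,\qquad\lambda=\frac ud. \tag{6}$$

The same family is asymptotically optimal for other losses. It also remains so against noise that is tailored to a known, growing number of parties.

**Theorem 3.** *Fix $K$ and a loss $\ell(z)=\|z\|^r$, where $\|\cdot\|$ is any norm and $r\ge1$. Let $a$ be the minimum of $\mathbb E\ell(G)$ over Gaussians with peak $1$, and let $b=\int_K\ell$. As $\varepsilon\to\infty$ and $m\to\infty$, at any relative rates, the infimum of $\mathbb E\ell(Z)$ over $m$-divisible $(K,\varepsilon)$-private noise is*
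$$(1+o(1))\,(d+r)\Big[(a/d)^d\,(b/r)^r\,e^{-r\varepsilon}\Big]^{1/(d+r)}.$$
*This is achieved by convolution staircases that do not depend on $m$.*

### 3.2 Comparison With the Staircase Mechanism

We need the staircase error to the same precision.

**Lemma 2.** *(a) If $u_0=(de^{-\varepsilon})^{1/(d+1)}<1$, then $\frac{u_0}{1+2u_0}\le h^*(d,\varepsilon)\le\frac{u_0}{1-u_0}$.*

*(b) If $d\to\infty$ with $\varepsilon/d$ bounded, then $(e^{\varepsilon/d}-1)\,h^*(d,\varepsilon)\to1$.*

**Corollary 1.** *If $u\le1/25$, then, with an absolute implied constant,*
$$\rho(K,\varepsilon)=\big(1+O(\sqrt u)\big)\,\kappa(K)^{d/(d+1)}.$$
*Moreover, for every $K$ and an absolute constant $C$,*
$$1<\frac{\Gamma\big(\frac{d+3}2\big)}{\Gamma\big(1+\frac d2\big)^{1+1/d}}\le\kappa(K)\le C\sqrt{\ln(ed)},$$
*and the lower bound on $\kappa(K)$ is attained exactly by ellipsoids.*

In particular $u=O\big(\sqrt{\ln(ed)}\,e^{-\varepsilon/(d+1)}\big)$, so the formula is accurate once the budget per coordinate is moderately large. For the Euclidean ball $B$ in high dimension we can treat all budgets. Let $\chi(s)=s+(1-e^{-2s})/2$, an increasing bijection of $[0,\infty)$.

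**Theorem 4.** *Let $d\to\infty$ and $\varepsilon/d\to c\in[0,\infty]$. If $0<c<\infty$, then*
$$\rho(B,\varepsilon)\to\frac{e^c-1}{2\sinh\chi^{-1}(c)}.$$
*The limit is $1$ if $c=0$, and $\sqrt e$ if $c=\infty$.*

Section 6 proves Theorems 1 and 2 and Lemma 1. The other proofs are in Appendix A.

## 4 SAMPLING ALGORITHM

As in earlier distributed protocols [Goryczka and Xiong, 2017], we split the geometric variable into negative binomial shares.

> **Algorithm 1** One party's share of a convolution staircase.
>
> **Input:** the number of parties $m$, the parameter $\lambda$, and samplers for $G$ and $V$.
> 1. Draw $J'$ with $\Pr[J'=j]=\frac{\Gamma(j+1/m)}{j!\,\Gamma(1/m)}(1-\lambda)^{1/m}\lambda^j$.
> 2. Draw $G$ and $V_1,\dots,V_{J'}$ independently.
> 3. Return $G/\sqrt m+V_1+\dots+V_{J'}$.

**Lemma 3.** *The outputs of $m$ independent runs of Algorithm 1 sum to the convolution staircase, which is therefore divisible. In total, the runs use $\lambda/(1-\lambda)$ samples of $V$ in expectation.*

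With the parameters (6), the parties need the covariance of $G_K$, the number $\kappa(K)$, and the same uniform sampler for $K$ that the central staircase needs. Together they call that sampler at most $1/24$ times in expectation.

## 5 EXAMPLES

### 5.1 Standard Norms

If $K$ is invariant under signed permutations of the coordinates, then $G_K$ can be taken to be a multiple of $\xi$. To see this, write a Gaussian as $T\xi$ with $T$ positive definite. The average of $PTP^\top$ over signed permutation matrices $P$ is $(\operatorname{tr}T/d)I$. Convexity then gives
$$\mathbb E\|T\xi\|_K\ge\tfrac{\operatorname{tr}T}d\,\mathbb E\|\xi\|_K\ge(\det T)^{1/d}\,\mathbb E\|\xi\|_K.$$
Hence $\kappa(K)=\frac{d+1}d(2\pi)^{-1/2}|K|^{1/d}\,\mathbb E\|\xi\|_K$ for such bodies.

| Norm | $\kappa(K)$ | $d=1$ | $d=2$ | $d=3$ | $d\to\infty$ |
|---|---|---|---|---|---|
| $\ell_1$ | $\frac{2(d+1)}{\pi(d!)^{1/d}}$ | 1.128 | 1.222 | 1.288 | $2e/\pi$ |
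| $\ell_2$ | $\frac{\Gamma((d+3)/2)}{\Gamma(1+d/2)^{1+1/d}}$ | 1.128 | 1.209 | 1.265 | $\sqrt e$ |
| $\ell_\infty$ | $\frac{d+1}d\sqrt{2/\pi}\;\mathbb E\Vert\xi\Vert_\infty$ | 1.128 | 1.222 | 1.295 | $\sim2\sqrt{(\ln d)/\pi}$ |

Table 1: The last four columns give $\lim_{\varepsilon\to\infty}\rho(K,\varepsilon)=\kappa(K)^{d/(d+1)}$.

### 5.2 Mean Squared Error

For $K=[-1,1]$ and $\ell(z)=z^2$, Theorem 3 has $a=1/(2\pi)$ and $b=2/3$. The optimal divisible mean squared error is therefore asymptotic to $(3/(2\pi))^{1/3}e^{-2\varepsilon/3}$. This supplies the best constant, for symmetric noise, in the bound of Harrison and Manurangsi [2025]. It is $(6/\pi)^{1/3}\approx1.24$ times the staircase value $2^{-2/3}e^{-2\varepsilon/3}$ of Geng and Viswanath [2014].

## 6 MAIN ANALYSIS

### 6.1 Optimality Of Gaussian Peaks

Let $N_t$ be the sum of a Poisson$(t)$ number of independent uniform signs. Call a law *elementary* if it is the law of $G+\sum_{i=1}^nN^{(i)}_{t_i}v_i$, where $G$ is a nondegenerate Gaussian, the $v_i$ are fixed vectors, and the summands are independent. Its density is even, positive and maximal at $0$, and has bounded derivatives of all orders.

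The next lemma is the inequality of Regev and Stephens-Davidowitz [2017], transferred by the approximation of Price [2016]. Both ideas are theirs. We give the proof because we need the statement on $\mathbb R^d$.

**Lemma 4.** *An elementary density $p$ satisfies, for all $z,x,v\in\mathbb R^d$,*
$$\frac{p(z+x)+p(z-x)}2\ge\frac{p(x)}{p(0)}\,p(z), \tag{7}$$
$$\partial_v^2p(z)\ge\frac{p(z)}{p(0)}\,\partial_v^2p(0). \tag{8}$$

*Proof.* First consider $q(z)=\sum_{n\in\mathbb Z^k}e^{-Q(n,z)}$, where $Q$ is a positive definite quadratic form on $\mathbb R^k\times\mathbb R^d$. For $\omega\in\{0,1\}^k$ let $H_\omega(z)=\sum_{n\equiv\omega\ (\mathrm{mod}\ 2)}e^{-Q(n,z)/2}$. The parallelogram law gives
$$Q(n,z)+Q(n',x)=\tfrac12Q(n+n',z+x)+\tfrac12Q(n-n',z-x).$$
The map $(n,n')\mapsto(n+n',n-n')$ is a bijection onto the pairs that are congruent modulo 2. Therefore
$$q(z)q(x)=\sum_\omega H_\omega(z+x)H_\omega(z-x).$$
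Taking $x=0$ shows that $\sum_\omega H_\omega(z)^2=q(z)q(0)$. Bounding each product by the mean of the two squares now proves (7) for $q$.

Let $n_1,\dots,n_k$ be independent integers with $\Pr[n_i=n]\propto\beta_i^{n^2}$, where $0<\beta_i<1$. Then $G+\sum_in_iv_i$ has a density proportional to such a $q$. When $\beta=t/(2L)$, such an integer takes each of the values $\pm1$ with probability $t/(2L)+O(L^{-2})$, and lies outside $\{0,\pm1\}$ with probability $O(L^{-4})$. So the sum of $L$ independent copies converges in law to $N_t$ as $L\to\infty$. After convolution with $G$ the densities converge pointwise, which proves (7) for $p$.

For (8), put $x=hv$ in (7), subtract $p(z)$ from both sides, divide by $h^2/2$, and let $h\to0$. □

The key step uses (7) to control convex losses and (8) to control the peak. The two inequalities allow the same exchange rate between jumps and Gaussian variance.

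**Lemma 5** (Exchange)**.** *Let $X$ be elementary, $v\in\mathbb R^d$ and $t_0>0$. Let $\zeta$ be a standard normal scalar, with $X$, $N_{t_0}$ and $\zeta$ independent. There is $w_0\ge0$ such that*
$$\operatorname{peak}(X+\sqrt{w_0}\,\zeta v)\le\operatorname{peak}(X+N_{t_0}v)$$
*and $\mathbb Ef(X+\sqrt{w_0}\,\zeta v)\le\mathbb Ef(X+N_{t_0}v)$ for every Lipschitz convex $f$.*

*Proof.* For $t,w\ge0$, let $p=p_{t,w}$ be the density of $Z_{t,w}=X+(N_t+\sqrt w\,\zeta)v$, which is elementary. The forward equations and Taylor's formula give $\partial_wp=\frac12\partial_v^2p$ and
$$\partial_tp(z)=\frac{p(z+v)+p(z-v)}2-p(z)=\frac12\int_{-1}^1(1-|s|)\,\partial_v^2p(z+sv)\,ds.$$
Define the exchange rate
$$k(t,w)=\int_{-1}^1(1-|s|)\,\frac{p_{t,w}(sv)}{p_{t,w}(0)}\,ds.$$
It is continuous and takes values in $(0,1]$. By (8) at $z=sv$,
$$\partial_tp(0)\ge\tfrac12\,k\,\partial_v^2p(0)=k\,\partial_wp(0). \tag{9}$$

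Now let $f$ be Lipschitz and convex. Mollifications of $f$ are convex and converge uniformly, so we may assume that its derivatives of every positive order are bounded. Then $\Psi(t,w)=\mathbb Ef(Z_{t,w})$ is continuously differentiable, with
$$\partial_w\Psi=\frac12\int\partial_v^2f(z)\,p(z)\,dz,$$
$$\partial_t\Psi=\frac12\int\partial_v^2f(z)\int_{-1}^1(1-|s|)\,\frac{p(z+sv)+p(z-sv)}2\,ds\,dz.$$
By (7) the inner integral is at least $k\,p(z)$. Since $\partial_v^2f\ge0$,
$$\partial_t\Psi\ge k\,\partial_w\Psi. \tag{10}$$

By Peano's theorem, the equation $w'(\sigma)=k(t_0-\sigma,w(\sigma))$ with $w(0)=0$ has a nonnegative solution on $[0,t_0]$. It does not depend on $f$. By (9) and (10), both $p(0)$ and $\Psi$ are nonincreasing along the curve $\sigma\mapsto(t_0-\sigma,w(\sigma))$. Take $w_0=w(t_0)$. □

*Proof of Theorem 1.* Apply Lemma 5 to each $v_i$ in turn. This replaces any elementary law by a Gaussian without increasing the peak or the expectation of any Lipschitz convex function.

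For general $Z$, let $M=\operatorname{peak}(Z)$ and $\delta>0$, and let $g_\delta$ be the density of $\delta\xi$. In the Lévy–Itô decomposition of $Z$, delete the jumps shorter than $\alpha$ or longer than $1/\alpha$. The resulting change has expected length at most
$$\Big(\int_{\|x\|_2<\alpha}\|x\|_2^2\,d\nu\Big)^{1/2}+\int_{\|x\|_2>1/\alpha}\|x\|_2\,d\nu,$$
which tends to $0$ with $\alpha$. Then round the coordinates of the remaining jumps toward zero on a fine grid. This produces a divisible $Z_\delta$ with finitely many possible jumps, and $\mathbb E\|Z_\delta-Z\|_2$ can be made as small as we wish. Since $g_\delta$ is Lipschitz and $\mathbb Eg_\delta(Z)\le M$, we can arrange that
$$\mathbb E\|Z_\delta-Z\|_2\le\delta\qquad\text{and}\qquad\mathbb Eg_\delta(Z_\delta)\le M+\delta.$$

With $\xi$ independent, $Z_\delta+\delta\xi$ is elementary and has peak $\mathbb Eg_\delta(Z_\delta)$. So there is a Gaussian $G_\delta$ with peak at most $M+\delta$ such that $\mathbb Ef(G_\delta)\le\mathbb Ef(Z_\delta+\delta\xi)$ for all Lipschitz convex $f$. Taking $f=\|\cdot\|_2$ shows that the covariances stay bounded as $\delta\to0$. A subsequential limit $G$ has peak at most $M$, and $\mathbb Ef(G)\le\mathbb Ef(Z)$ for Lipschitz convex $f$.

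Every convex function is an increasing limit of Lipschitz convex functions, so monotone convergence extends the inequality to all convex $f$. Finally, shrink $G$ until its peak equals $M$. As $G$ is centered, this does not increase any convex expectation. □

### 6.2 Optimality Of Convolution Staircases

*Proof of Lemma 1.* Let $p_j$ be the density of $G+V_1+\dots+V_j$, so that $Z$ has density $p=(1-\lambda)\sum_j\lambda^jp_j$. Convolving (4) with the law of $V_1+\dots+V_j$ gives $p_j(z-x)\le\lambda e^\varepsilon p_{j+1}(z)$. Hence
$$p(z-x)\le e^\varepsilon(1-\lambda)\sum_{j\ge0}\lambda^{j+1}p_{j+1}(z)\le e^\varepsilon p(z).$$
Now let $V=(1+\eta)U$ and $x\in K$. We have $x+\eta K\subseteq(1+\eta)K$. Using the symmetry of $\eta K$ and (7) for $g$,
$$(1+\eta)^d|K|\;\mathbb Eg(z-V)\ge\int_{\eta K}g(z-x-y)\,dy\ge g(z-x)\,\frac{\Pr[G\in\eta K]}{g(0)}.$$
Thus (5) implies (4). □

*Proof of Theorem 2.* Write $\kappa=\kappa(K)$ and $\|\cdot\|=\|\cdot\|_K$.

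**Upper bound.** Put $\eta=\sqrt u\le1/5$ and $\theta=1+5\eta\le2$. Under (6),
$$\mathbb E\|G\|=\tfrac d{d+1}\theta u,\qquad|K|\,g(0)=\Big(\frac\kappa{\theta u}\Big)^d,\qquad\lambda e^\varepsilon=\Big(\frac\kappa u\Big)^d.$$
So (5) asks that $\Pr[G\in\eta K]\ge((1+\eta)/\theta)^d$. This holds because, by Markov's inequality,
$$\Pr[G\in\eta K]\ge1-\theta\eta\ge1-\frac{4\eta}\theta=\frac{1+\eta}\theta.$$
The noise is therefore private, and it is divisible by Lemma 3. Since $\frac{1+\eta}{1-\lambda}\le\frac1{1-\eta}\le\theta$, its error is at most
$$\mathbb E\|G\|+\frac\lambda{1-\lambda}\,\mathbb E\|V\|\le\frac d{d+1}\Big(\theta u+\frac{\theta u}d\Big)=\theta u.$$

**Lower bound.** Let $Z$ be divisible and private, with error $R$ and peak $M$. We may assume $R\le u$. Put $\tau=\sqrt R\le1/5$ and $A=|K|M$. We bound separately the contributions of $\|Z\|>4\tau$ and $\|Z\|\le4\tau$.

The continuous density of $Z$ satisfies (1) and equals $M$ at the origin, so it is at least $e^{-\varepsilon}M$ on $K$. Hence
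$$\mathbb E\big[\|Z\|;\ \|Z\|>4\tau\big]\ge\big(1-(4\tau)^{d+1}\big)\tfrac d{d+1}e^{-\varepsilon}A\ge(1-4\tau)\tfrac d{d+1}e^{-\varepsilon}A. \tag{11}$$

For the other part, realize $Z$ as a Lévy process at time one. Let $(X_t)$ be this process with all jumps of norm greater than $\tau$ deleted. It is a symmetric Lévy process, independent of the deleted jumps. Jensen's inequality gives $\mathbb E\|X_t\|\le R$ for $t\le1$.

Let $q$ be the probability that no jump is deleted by time one. If some jump is deleted, reversing the sign of the first such jump $v$ preserves the conditional law. For every $y$, one of $\|y+v\|$ and $\|y-v\|$ exceeds $\tau$. Therefore $(1-q)/2\le\Pr[\|Z\|>\tau]\le\tau$, that is, $q\ge1-2\tau$.

For every measurable $S$ we have $\Pr[Z\in S]\ge q\Pr[X_1\in S]$, so $\operatorname{peak}(X_1)\le M/q$. Theorem 1 and a rescaling of Definition 4 give
$$\mathbb E\|X_1\|\ge\tfrac d{d+1}\,\kappa\,(A/q)^{-1/d}.$$

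Little of this expectation comes from large values. Let $T=\inf\{t:\|X_t\|>\tau\}$. Doob's inequality gives $\Pr[T\le1]\le R/\tau=\tau$, and $\|X_T\|\le2\tau$ because the jumps are small. If $\|X_1\|>4\tau$, then $T\le1$ and $\|X_1\|\le2\|X_1-X_T\|$. By the strong Markov property, $\mathbb E[\|X_1\|;\ \|X_1\|>4\tau]\le2\tau R$. Since $q^{1+1/d}\ge q^2\ge1-4\tau$, we obtain
$$\mathbb E\big[\|Z\|;\ \|Z\|\le4\tau\big]\ge q\,\mathbb E\|X_1\|-2\tau R\ge(1-4\tau)\tfrac d{d+1}\kappa A^{-1/d}-2\tau R. \tag{12}$$

The AM–GM inequality with weights $\frac d{d+1}$ and $\frac1{d+1}$ gives, for all $A,\kappa>0$,
$$\tfrac d{d+1}\big(\kappa A^{-1/d}+e^{-\varepsilon}A\big)\ge\big(d\kappa^de^{-\varepsilon}\big)^{1/(d+1)}. \tag{13}$$
Adding (11) and (12), we conclude that $R\ge(1-4\tau)u-2\tau R\ge(1-6\sqrt u)u$. □

## 7 Future Directions

Our exact constants concern (a) symmetric noise, (b) a number of parties that tends to infinity, and (c) the low-privacy regime, except in the Euclidean case. Can skewed shares do better? We know only that they gain at most a factor of two in error. What is the cost with two or three parties? What replaces Theorem 4 for other norms? Finally, the staircase is exactly optimal at each fixed $\varepsilon$, and we do not know an exactly optimal divisible law at fixed $\varepsilon$ even when $d=1$.

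## References

B. Balle, J. Bell, A. Gascón, and K. Nissim. Private summation in the multi-message shuffle model. In *ACM CCS*, 2020.

P. Bizeul. Optimal MM\* bounds for convex bodies. arXiv:2607.29458, 2026.

C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*, 2006.

Q. Geng and P. Viswanath. The optimal mechanism in differential privacy. In *IEEE ISIT*, 2014.

Q. Geng, P. Kairouz, S. Oh, and P. Viswanath. The staircase mechanism in differential privacy. *IEEE Journal of Selected Topics in Signal Processing*, 9(7), 2015.

S. Goryczka and L. Xiong. A comprehensive comparison of multiparty secure additions with differential privacy. *IEEE Transactions on Dependable and Secure Computing*, 14(5), 2017.

M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

C. Harrison and P. Manurangsi. Infinitely divisible noise for differential privacy: Nearly optimal error in the high ε regime. arXiv:2504.05202, 2025.

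O. Kallenberg. *Foundations of Modern Probability*. Springer, second edition, 2002.

L. B. Klebanov, A. V. Kakosyan, and I. V. Volchenkova. Inequalities for m-divisible distributions and testing of infinite divisibility. arXiv:1904.07604, 2019.

A. Kulesza, A. T. Suresh, and Y. Wang. General staircase mechanisms for optimal differential privacy. In *AISTATS*, 2025.

R. Pagh and N. M. Stausholm. Infinitely divisible noise in the low privacy regime. In *ALT*, 2022.

G. Paouris and R. Pathak. Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522, 2026.

T. M. Price. An inequality for the heat kernel on an Abelian Cayley graph. arXiv:1612.07306, 2016.

O. Regev and N. Stephens-Davidowitz. An inequality for Gaussians on lattices. *SIAM Journal on Discrete Mathematics*, 31(2), 2017.

K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

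## A ANALYSIS

### A.1 Proofs Of Lemma 2 And Corollary 1

*Proof of Lemma 2.* For $Y=Y_\gamma$ and $y$ in its support,
$$\Pr[Y=y+1]=e^{-\varepsilon}(1+1/y)^d\,\Pr[Y=y]. \tag{14}$$
If $\lambda=e^{-\varepsilon}(1+1/\gamma)^d<1$, this gives $\Pr[Y\ge\gamma+j]\le\lambda^j$, and hence
$$h^*\le\tfrac d{d+1}\Big(\gamma+\frac\lambda{1-\lambda}\Big). \tag{15}$$

(a) For the upper bound take $\gamma=u_0/(1-u_0)$ in (15), so that $\lambda=u_0/d$. For the lower bound take the optimal $\gamma$ and put $q=\Pr[Y=\gamma]$. Then $2h^*\ge\mathbb EY\ge\gamma+1-q$, so $q\ge1-2h^*$. Also $1-q\ge qe^{-\varepsilon}\gamma^{-d}$ by (14). Using (13) with $\kappa=1$ and $A=\gamma^{-d}$,
$$h^*\ge q\,\tfrac d{d+1}(\gamma+e^{-\varepsilon}\gamma^{-d})\ge(1-2h^*)u_0.$$

(b) Summing (14) and applying Jensen's inequality gives $e^\varepsilon\ge\mathbb E(1+1/Y)^d\ge(1+1/\mathbb EY)^d$. Thus $(e^{\varepsilon/d}-1)h^*\ge d/(d+1)$. Conversely, put $\delta=d^{-1/2}$ and $\gamma=1/(e^{(1-\delta)\varepsilon/d}-1)$ in (15). Then $(e^{\varepsilon/d}-1)\gamma\to1$, and $\lambda/(1-\lambda)\le1/(\delta\varepsilon)=o(d/\varepsilon)$ is negligible. □

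*Proof of Corollary 1.* The formula for $\rho$ follows from Theorem 2 and Lemma 2(a), since $u=\kappa(K)^{d/(d+1)}u_0\ge u_0$.

Let $\vartheta$ be uniform on the unit sphere, and put
$$\kappa_d=\frac{d+1}d\cdot\frac{|B|^{1/d}\,\mathbb E\|\xi\|_2}{\sqrt{2\pi}}=\frac{\Gamma\big(\frac{d+3}2\big)}{\Gamma\big(1+\frac d2\big)^{1+1/d}}.$$
Stirling's formula gives $\kappa_d\to\sqrt e$. Changing coordinates to make the Gaussian standard, we get
$$\kappa(K)=\kappa_d\,\min_L\,(|L|/|B|)^{1/d}\,\mathbb E\|\vartheta\|_L,$$
where $L$ ranges over invertible linear images of $K$. By polar coordinates and Jensen's inequality, $|L|/|B|=\mathbb E\|\vartheta\|_L^{-d}\ge(\mathbb E\|\vartheta\|_L)^{-d}$, with equality exactly when $L$ is a ball. So $\kappa(K)\ge\kappa_d=\kappa(B)>1$, with equality exactly for ellipsoids.

For the upper bound we use the optimal mean width estimate [Paouris and Pathak, 2026, Bizeul, 2026]: every symmetric convex body has a linear image $D$ with $|D|=|B|$ and $\mathbb E\max_{y\in D}\langle y,\vartheta\rangle\le C'\sqrt{\ln(ed)}$, for an absolute constant $C'$. Apply it to the polar of $K$, and let $L$ be the polar of $D$. Then $\mathbb E\|\vartheta\|_L\le C'\sqrt{\ln(ed)}$, and $|L|\le|B|$ by the Blaschke–Santaló inequality. □

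### A.2 Proof Of Theorem 3

Put $t=e^{-\varepsilon/(d+r)}$ and $\eta=\sqrt t$. By the weighted AM–GM inequality, the claimed value is $(1+o(1))\,t^r\min_{A>0}(aA^{-r/d}+bA)$.

For the upper bound fix the minimizing $A$. Let $G$ have peak $At^{-d}$ and $\mathbb E\ell(G)=aA^{-r/d}t^r$. Let $V=(1+\eta)U$, and choose $\lambda$ to give equality in (5). Since $\Pr[G\in\eta K]\to1$, we have $\lambda=(1+o(1))A|K|t^r$. Conditioning on $J$,
$$\mathbb E\ell(Z)\le\mathbb E\ell(G)+\lambda\,\mathbb E\ell(G+V)+\sum_{j\ge2}\lambda^jO(j^r).$$
Because $\mathbb E\ell(G+V)\to b/|K|$, the right side is $(1+o(1))\,t^r(aA^{-r/d}+bA)$.

For the lower bound, take a sequence of $m$-divisible private $Z$, with $\varepsilon,m\to\infty$, along which $t^{-r}\mathbb E\ell(Z)$ has a finite limit. Let $p$ be a density satisfying (1), and put $M=\sup_{\eta K}p$ and $W=Z/t$. Then $p\ge e^{-\varepsilon}M$ on $(1-\eta)K$. Since $e^{-\varepsilon}=t^{d+r}$,
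$$t^{-r}\,\mathbb E\ell(Z)\ge\mathbb E\big[\ell(W);\ W\in t^{-1/2}K\big]+Mt^d\int_{(1-\eta)K\setminus\eta K}\ell. \tag{16}$$
The laws of $W$ are tight because $\mathbb E\ell(W)$ is bounded, and $Mt^d$ is bounded by (16). Pass to a subsequence along which $W$ converges in law to some $W_\infty$ and $Mt^d\to A$.

The density of $W$ is at most $Mt^d$ on $t^{-1/2}K$, and these sets exhaust $\mathbb R^d$. So $W_\infty$ has a density bounded by $A$, and in particular $A>0$. A limit in law of sums of $m\to\infty$ i.i.d. vectors is infinitely divisible [Kallenberg, 2002, Chapter 15]. Hence $W_\infty$, being symmetric, is divisible.

By Fatou's lemma and (16), the limit of $t^{-r}\mathbb E\ell(Z)$ is at least $\mathbb E\ell(W_\infty)+bA$. In particular $W_\infty$ has finite mean, and Theorem 1 gives $\mathbb E\ell(W_\infty)\ge aA^{-r/d}$. □

### A.3 Proof Of Theorem 4

The case $c=\infty$ follows from Corollary 1, because $\kappa_d\to\sqrt e$ and $u\to0$. Assume $c<\infty$.

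**Upper bound.** Put $\delta=d^{-1/2}$, $s=\chi^{-1}((1-\delta)\varepsilon/d)$ and $R=1/(2\sinh s)$. Let $G$ and $V$ be Gaussians with covariances $(R^2/d)I$ and $(e^{2s}-1)(R^2/d)I$. Completing the square shows that, for $\|x\|_2\le1$,
$$\sup_z\frac{g(z-x)}{\mathbb Eg(z-V)}=\exp\Big(ds+\frac{d\,\|x\|_2^2}{2R^2(e^{2s}-1)}\Big)\le e^{d\chi(s)}=e^{(1-\delta)\varepsilon}.$$
So (4) holds with $\lambda=e^{-\delta\varepsilon}$. Since $\mathbb EJ\le1/(\delta\varepsilon)$ and $s\le\varepsilon/d=O(1)$,
$$\mathbb E\|Z\|_2^2=R^2\big(1+(e^{2s}-1)\,\mathbb EJ\big)=R^2\big(1+O(d^{-1/2})\big).$$
Together with Lemma 2(b), this gives the upper bound on $\rho$. When $c=0$ we have $R\sim d/\varepsilon\sim h^*$, and the trivial bound $\rho\ge1$ completes that case.

**Lower bound.** Let $0<c<\infty$. Now fix $s>0$ and $\delta\in(0,1)$, and put $R=1/(2\sinh s)$. Suppose that for infinitely many $d$ some divisible private $Z$ has error at most $(1-\delta)R$. By Lemma 2(b), it suffices to show that $\chi(s)\le c$. We estimate
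$$F(\theta)=\mathbb Ee^{-\theta\|Z\|_2^2/2}=\mathbb E\hat p(\sqrt\theta\,\xi)$$
from both sides at $\theta=\alpha d$, where $\alpha=(e^{2s}-1)/R^2$.

Divisibility bounds $F$ from below. For an integer $n\ge2$, the inequality $1-\cos nz\le n^2(1-\cos z)$ and (3) give $\hat p(ny)\ge\hat p(y)^{n^2}$. Put $x=e^{-2s}$ and $q=n^2/(n^2-1)$, and let $w$ be the density of the law of $\sqrt x\,\xi$ relative to that of $\xi$. By Hölder's inequality,
$$F(x\theta/n^2)=\mathbb E\big[\hat p(\sqrt\theta\,\xi/n)\,w(\xi)\big]\le F(\theta)^{1/n^2}\big(\mathbb Ew(\xi)^q\big)^{1/q}.$$
Markov's inequality gives $\Pr[\|Z\|_2\le R]\ge\delta$, so the left side is at least $\delta e^{-x\theta R^2/(2n^2)}$. Taking logarithms,
$$\ln F(\alpha d)\ge n^2\ln\delta-\tfrac d2\,x\alpha R^2-d\,D_q,$$
where $D_q$ is the Rényi divergence of order $q$ of $N(0,x)$ from $N(0,1)$. As $n\to\infty$, $D_q\to\frac12(x-1-\ln x)$. Also $x\alpha R^2=1-x$. Letting first $d$ and then $n$ tend to infinity,
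$$\liminf\tfrac1d\ln F(\alpha d)\ge\tfrac12\ln x=-s. \tag{17}$$

Privacy bounds $F$ from above. The dilation $z\mapsto(1+1/r)z$ moves each point of $rB$ by a vector in $B$. So (1) gives
$$1\ge(1+1/r)^d\int_{rB}p\big((1+1/r)z\big)\,dz\ge e^{-\varepsilon}(1+1/r)^d\Pr[\|Z\|_2\le r].$$
The function $\Phi(r)=\alpha r^2/2+\ln(1+1/r)$ is convex. It is stationary at $r=1/(e^{2s}-1)$, where its value is $\chi(s)+s$. Therefore
$$F(\alpha d)=\int_0^\infty\alpha d\,r\,e^{-\alpha dr^2/2}\Pr[\|Z\|_2\le r]\,\mathrm dr\le e^\varepsilon\int_0^\infty\alpha d\,r\,e^{-d\Phi(r)}\,\mathrm dr\le d\,e^{\varepsilon-(d-1)(\chi(s)+s)}.$$
Comparing with (17) gives $-s\le c-\chi(s)-s$, as required. □

### A.4 Proof Of Lemma 3

The generating function of $J'$ is $\big((1-\lambda)/(1-\lambda z)\big)^{1/m}$, so the $m$ counts sum to a copy of $J$, whose mean is $\lambda/(1-\lambda)$. The $m$ Gaussian terms sum to a copy of $G$. All draws are independent, so the total has the law in Definition 5, which is symmetric. □
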